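# The Price of an Unknown Design Covariance for Inferring Change Points in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately change points can be located in a generalized linear model with dense signals, when the covariance of the Gaussian design is only known to have eigenvalues in $[1/K,1]$. With $n$ samples, $p$ covariates and jumps of size $\kappa$, the minimax Hausdorff error has order $\min\{n,\ \kappa^{-2}+\Phi\kappa^{-4}\}$, where
$$\Phi=\max_{1\le k\le K}\big\{k^2p/n-(k-1)^2\big\}.$$
This holds for all $p\ge2$ and all $K$, without logarithmic factors, and covers linear, logistic and rectified linear regression. The price of ill-conditioning is quadratic in $K$ when $n/p<1$, linear when $n=p$, and constant beyond $K=n/(n-p)$ when $n/p>1$. For weak signals in the proportional regime, $\Phi$ also gives the exact minimax constant. All upper bounds are attained in polynomial time.

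## 1. Introduction

Covariates in real data are correlated, and when their number is comparable to the sample size, the correlations cannot be estimated accurately. This paper asks how much that matters for finding the times at which a regression relationship changes.

We observe $(y_i,X_i)\in\mathbb R\times\mathbb R^p$, $i\in[n]$, where
$$y_i=q\big(X_i^\top\beta^{(\ell)},\varepsilon_i\big)\quad\text{for }\eta_{\ell-1}\le i<\eta_\ell,\qquad X_i\overset{\text{iid}}\sim N(0,\Sigma).\tag{1}$$
Here $1=\eta_0<\dots<\eta_{L^*}=n+1$. The link $q$ and the law of the independent noise variables $\varepsilon_i$ are known. The signals $\beta^{(\ell)}$ need not be sparse. The goal is to estimate the set $\eta=\{\eta_1,\dots,\eta_{L^*-1}\}$.

### 1.1 Change Points with a Known Covariance

Arpino, Liu, Gontarek and Venkataramanan (2025) study (1) with an isotropic design and $n/p\to\delta\in(0,\infty)$. They propose an approximate message passing (AMP) algorithm and characterize its Hausdorff error on the scale $n$, for every $\delta$. They note that a known $\Sigma$ can be removed by whitening, and they leave the case of unknown $\Sigma$ open.

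### 1.2 Change Points with an Unknown Covariance

Arpino and Venkataramanan (2026) analyze weighted empirical risk minimization for general $\Sigma$, assuming $\delta>1$. The sketching method of Gao and Wang (2022) also requires $n>p$, and its guarantees are for sparse changes and isotropic designs.

The closest work is by Cho and Li (2026). For the linear model with $p\ge n$, their quadratic scan locates a dense change to within order $K\sqrt{p\log\log n}/\kappa^2$. Their lower bound concerns detection and does not involve $K$, so it leaves open whether the factor $K$ is needed. The localization lower bound of Rinaldo et al. (2021) is for sparse signals.

**Main Contributions.** We find the limit for any extension of these methods to unknown $\Sigma$.

- Theorem 1 gives the minimax error up to constants, jointly in $n,p,K$ and $\kappa$. The range $\delta\le1$, which AMP covers for known $\Sigma$, is lost entirely for arbitrary $\Sigma$: at fixed jump size, an error of $o(n)$ is then possible if and only if $n-p\to\infty$.
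- For $p\ge2n$ the optimal error is $K^2p/(n\kappa^4)$. Up to the iterated logarithm, this is the square of the bound of Cho and Li divided by $n$. Their factor $K$ in the required signal strength $\kappa^2$ is necessary for localization in this range. It drops to $\sqrt K$ at $n=p$.
- Theorem 2 gives the exact constant for weak signals. It shows that prior knowledge of the condition number stops helping exactly at $K=\delta/(\delta-1)$.

**Techniques.** The lower bounds use a random covariance that has small variance along the signals. Such negative spikes appear in computational lower bounds for regression (Brennan and Bresler, 2020). We choose the law of the spike so that the signals are exactly Gaussian given the design; in a boundary case this conditional law is the $g$-prior of Zellner (1986). The passage from a second moment bound to the information in a few samples is in the spirit of Mondelli and Montanari (2019).

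The estimators combine moving sums (Eichinger and Kirch, 2018), quadratic statistics (Dicker, 2014; Cho and Li, 2026) and residual projections (Gao and Wang, 2022). The effect of an unknown covariance on other regression problems is studied by Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026).

## 2. Preliminaries

**Notation.** Let $X\in\mathbb R^{n\times p}$ have rows $X_i^\top$, and let $G=X\Sigma^{-1/2}$. We write $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$, $P_z$ for the law of $q(z,\varepsilon_1)$, and $d_H$ for the Hausdorff distance. Estimators may be randomized and return nonempty subsets of $[1,n]$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, may change from line to line. Outside Appendix C they do not depend on $n,p,K,\kappa$.

**Model Assumptions.** Fix $L\ge2$, $a\in(0,1/4]$ and $R>0$. The class $\mathcal P(n,p,K,\kappa)$ consists of all instances of (1) with $2\le L^*\le L$, $\Sigma\succ0$, and
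$$K^{-1}I\preceq\Sigma\preceq I,\qquad \eta_\ell-\eta_{\ell-1}\ge an,\qquad \|\beta^{(\ell)}\|_\Sigma\le R,\qquad \|\beta^{(\ell)}-\beta^{(\ell+1)}\|_\Sigma\ge\kappa .$$
We use the following conditions on the link, for some $\Lambda,c_0>0$.

- **(A1)** $\chi^2(P_z\|P_{z'})\le e^{\Lambda(z-z')^2}-1$ for all $z,z'$.
- **(A2)** For some $T:\mathbb R\to[-1,1]$, the function $\bar T(z)=\int T\,dP_z$ is nondecreasing, and $\bar T(z)-\bar T(z')\ge c_0(z-z')$ for $0\le z'\le z\le1$.
- **(A3)** The $P_z$ have positive densities $p_z$ with respect to a common measure, and the second and third $z$-derivatives of $\log p_z(y)$ are bounded by $\Lambda$. The score $S_z=\partial_z\log p_z$ satisfies $\mathcal I:=\int S_0^2\,dP_0>0$.

The logistic model and the linear model with Gaussian noise satisfy all three, with $T(y)=2y-1$ and $T=\operatorname{sign}$ respectively. The rectified linear model with Gaussian noise satisfies (A1) and (A2). Only Theorem 2 uses (A3).

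**The Function $\Phi$.** Define
$$\Phi(\delta,K)=\sup_{1\le k\le K}\{k^2/\delta-(k-1)^2\},$$
and let $K^*=\delta/(\delta-1)$ for $\delta>1$ and $K^*=\infty$ otherwise. The expression in braces increases up to $k=K^*$ and then decreases. With $\Phi=\Phi(n/p,K)$,
$$\Phi=2K-1+K^2\,\frac{p-n}n\quad(p\ge n),\qquad \Phi\asymp\frac pn\min\Big\{K,\frac n{n-p}\Big\}\quad(p<n).\tag2$$
The second relation follows from $\Phi=Kp/n+(K-1)(1-K/K^*)$ for $K\le K^*$.

## 3. Estimators and Main Results

**Scan Estimator.** Choose an $n\times n$ matrix $H$ and a scale $\lambda$ as follows.

1. If $p\le n/2$, or if $p<n$ and $K\ge n/(n-p)$, let $H$ project onto the column space of $X$, and let $\lambda=(n-p)/(2n)$.
2. If $p\ge2n$, let $H=XX^\top$ and $\lambda=n/(2K)$.
3. Otherwise, let $m=\max\{n-p,\lceil(n/K+(p-n)_+)/4\rceil\}$, and draw an independent standard Gaussian matrix $O\in\mathbb R^{p\times(n-m)}$. Let $H$ project onto the column space of $XO$, and let $\lambda=c_2/K$.

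Put $M=H-(\operatorname{tr}H/n)I$ and $h=\lfloor an/4\rfloor$. For $h<k\le n-h+1$, let $v_k\in\mathbb R^n$ have entries $T(y_i)$ on $[k-h,k)$, entries $-T(y_i)$ on $[k,k+h)$, and zeros elsewhere. Compute
$$D_k=\frac{n}{\lambda h^2}\,v_k^\top Mv_k .$$
The estimator returns every $k$ that satisfies $D_k\ge c_1^2\kappa^2/2$ and maximizes $D$ within distance $h$ of $k$. If there is none, or if $\Phi>n$, it returns $\{1\}$. The constants $c_1,c_2$ are fixed in Appendix B.

### 3.1 The Minimax Localization Error

**Theorem 1.** *Assume (A1) and (A2). There are positive constants $c,\kappa_0,n_0$ and $(C_\epsilon)_{\epsilon>0}$, depending only on the link and on $L,a,R$, with the following property. Let $n\ge n_0$, $p\ge2$, $K\in[1,\infty]$, $\kappa\in(0,\kappa_0]$, and*
$$r=\frac1{\kappa^2}+\frac{\Phi(n/p,K)}{\kappa^4}.$$

*(i) Every estimator satisfies $\sup_{\mathcal P}\mathbb P\big(d_H(\hat\eta,\eta)\ge c\min\{n,r\}\big)\ge1/4$.*

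*(ii) The scan estimator satisfies $\sup_{\mathcal P}\mathbb P\big(d_H(\hat\eta,\eta)>C_\epsilon r\big)\le\epsilon$.*

The two parts are proved in Appendices A and B.

**Special Cases.** Fix $\kappa$. The normalized error $d_H/n$ can be made to vanish if and only if $\Phi=o(n)$. By (2), this gives:

| Regime | Minimax error, capped at $n$ | $d_H/n\to0$ is possible iff |
|---|---|---|
| $n/p\to\delta<1$ | $K^2$ | $K=o(\sqrt n)$ |
| $n=p$ | $K$ | $K=o(n)$ |
| $n/p\to\delta>1$ | $1$ | always |
| $K=\infty$ | $n/(n-p)_+$ | $n-p\to\infty$ |

### 3.2 A Least Favorable Covariance

Both of our lower bounds rest on one construction. For $\gamma\ge0$, draw $B\in\mathbb R^{p\times j}$ with density proportional to
$$\det(I+B^\top B)^{-n/2}e^{-\gamma\|B\|_F^2/2},\qquad\text{and set }\Sigma=(I+BB^\top)^{-1}.\tag3$$
The determinant cancels the normalizing constant of the design density. The joint density of $(X,B)$ is therefore proportional to $\exp\{-(\|X\|_F^2+\|XB\|_F^2+\gamma\|B\|_F^2)/2\}$. Whenever (3) is integrable, it follows that
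$$\text{given }X,\text{ the columns of }B\text{ are i.i.d. }N\big(0,(X^\top X+\gamma I)^{-1}\big).\tag4$$
The choice
$$\gamma_k=\frac p{k-1}-\frac nk$$
makes the condition number of $\Sigma$ concentrate at $k$. The constraint $\gamma_k\ge0$ is exactly $k\le K^*$.

### 3.3 The Exact Constant

Now fix $\delta\in(0,\infty)$, $K\in(1,\infty)$ and $\alpha\in(0,1)$. Let $n/p\to\delta$, $\kappa\to0$ and $\epsilon_n\to0$, with $n\kappa^4\epsilon_n\to\infty$. Let $\mathcal Q_n$ be the class of instances with one change point $\eta$ and
$$K^{-1}I\preceq\Sigma\preceq I,\qquad|\eta/n-\alpha|\le\epsilon_n,\qquad\max_\ell\|\beta^{(\ell)}\|_\Sigma\le\kappa\le\|\beta^{(1)}-\beta^{(2)}\|_\Sigma .$$

**Ridge Estimator.** Let $H=X(X^\top X+\gamma I)^{-1}X^\top$, with $\gamma=\gamma_K$ if $K<K^*$ and $\gamma=0$ otherwise.

1. Cut $[n]$ into cells of length $w$ with a uniformly random offset, where $\kappa^{-4}\ll w\ll n$. Let $W$ be the five consecutive cells centered on the one containing the first point of the scan estimate.
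2. Set $u_i=(1-\alpha)S_0(y_i)$ to the left of $W$, $u_i=-\alpha S_0(y_i)$ to its right, and $u_i=0$ on $W$. For $i\in W$, put $\xi_i=(Hu)_iS_0(y_i)$.
3. Let $\hat d_1,\hat d_2$ be the means of $\xi_i$ on the two outer cells, and $\hat\sigma^2$ the mean square on those cells. Return the average of $k$ over the three inner cells, with weights
$$\exp\Big\{\frac{\hat d_1-\hat d_2}{\hat\sigma^2}\sum_{i\in W,\,i<k}\Big(\xi_i-\frac{\hat d_1+\hat d_2}2\Big)\Big\}.$$

**Theorem 2.** *Assume (A1)–(A3). Suppose that $\alpha=1/2$, or that $P_z+P_{-z}=2P_0$ for all $z$, as in the logistic model. Let*
$$J=\frac{\alpha(1-\alpha)\,\mathcal I^2\kappa^4}{\Phi(\delta,K)}.$$
*Then, with the infimum over all real-valued estimators and $\zeta$ the Riemann zeta function,*
$$\lim_{\Gamma\to\infty}\ \lim_{n\to\infty}\ \inf_{\hat\eta}\sup_{\mathcal Q_n}\mathbb E\min\{\Gamma,\ J^2(\hat\eta-\eta)^2\}=16\,\zeta(3).$$
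*The inner limit may be read as either $\liminf$ or $\limsup$. The ridge estimator attains the upper bound for every $\alpha$, without the symmetry condition.*

The proof is in Appendix C. The number $16\zeta(3)$ comes from the classical Brownian change point experiment (Ibragimov and Has'minskii, 1981; Rubin and Song, 1995). The new part is the scale $J$.

## 4. Examples

By Theorem 2, the optimal error is $\delta\,\Phi(\delta,K)$ times its value in the limit $K\downarrow1$. The table evaluates this factor.

| | $K=2$ | $K=10$ | $K=100$ |
|---|---|---|---|
| $\delta=0.5$ | 3.5 | 59.5 | 5099.5 |
| $\delta=1$ | 3 | 19 | 199 |
| $\delta=1.25$ | 2.75 | 5 | 5 |
| $\delta=2$ | 2 | 2 | 2 |

At $\delta=2$, knowing $\Sigma$ to within a factor of two is worth no more than knowing nothing about it. Indeed, for $K\ge K^*$ both estimators depend on $X$ only through its column space.

## 5. Discussion

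With an unknown covariance, $n=p$ is a phase boundary for change point localization, and the single quantity $\Phi$ describes both sides of it. Two questions remain.

**Exact Constants for Strong Signals.** Theorem 2 needs weak signals and fixed $(\delta,K)$. Outside that range we obtain only the order of the error. For an asymmetric link with $\alpha\neq1/2$, our construction changes the marginal law of the responses, and we do not know the exact constant.

**Adaptation and Priors.** Our estimators use the bounds $K$ and $\kappa$, and our lower bounds use dense signals. A structured signal prior, of the kind AMP can exploit, may lower the price $\Phi$.

## Appendix A. Proof of Theorem 1(i)

### A.1 From Two Signals to One Window

**Lemma 3.** *Consider a prior on $(\Sigma,b_1,b_2)$ under which $b_1,b_2$ are conditionally i.i.d. given $X$. Let $V=(b_j^\top\Sigma b_l)_{j,l\le2}$. Suppose that $\Sigma\preceq I$ and $V_{11},V_{22}\le1$ always, and that $\Sigma\succeq I/K$ and $\|b_1-b_2\|_\Sigma\ge1/4$ with probability at least $0.9$. For $v\in[1/2,1]$ and a suitable constant $C_1$, put*
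$$\mathcal E=\log\mathbb E\exp\big(C_1\kappa^2n\|V-vI\|_F\big).$$
*Then for every integer $1\le\Delta\le\min\{n/8,\ n/(200\mathcal E)\}$, every estimator has $\sup_{\mathcal P}\mathbb P(d_H\ge\Delta/2)\ge0.3$.*

*Proof.* Take $\beta^{(\ell)}=4\kappa b_\ell$, with $\kappa_0\le\min\{1,R/4\}$. Let $\nu$ be the mixture of $P_{4\kappa z}$ over $z\sim N(0,v)$. For $A\subseteq[n]$, let $f_A(\cdot\mid X)$ be the conditional law of $y_A$ when all of these responses use $\beta^{(1)}$. By exchangeability,
$$g(|A|)=\mathbb E\,\mathrm{KL}\big(f_A(\cdot\mid X)\,\|\,\nu^{\otimes A}\big)$$
depends only on $|A|$.

*Step 1: $g(n)\le\mathcal E$.* Let $\phi_z=dP_{4\kappa z}/d\nu-1\in L^2(\nu)$, and let $F(V)=\mathbb E\langle\phi_z,\phi_{z'}\rangle$ for $(z,z')\sim N(0,V)$. Since $b_2$ is a conditionally independent copy of $b_1$, Jensen's inequality gives
$$e^{g(n)}\le\mathbb E\int\Big(\frac{df_{[n]}}{d\nu^{\otimes n}}\Big)^2d\nu^{\otimes n}=\mathbb E\prod_{i=1}^n\big(1+\langle\phi_{X_i^\top b_1},\phi_{X_i^\top b_2}\rangle\big)=\mathbb E(1+F(V))^n .$$

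By (A1) and convexity of $\chi^2$, we have $\|\phi_z\|^2\le\mathbb E_{z''}e^{16\Lambda\kappa^2(z-z'')^2}-1$ with $z''\sim N(0,v)$. For small $\kappa_0$, the second moment of $\langle\phi_z,\phi_{z'}\rangle$ is therefore at most $C\kappa^4$ under both $N(0,V)$ and $N(0,vI)$. The Hellinger distance between these two laws is at most $C\|V-vI\|_F$, and $F(vI)=0$. Cauchy–Schwarz gives $F(V)\le C_1\kappa^2\|V-vI\|_F$.

*Step 2: increments of $g$.* By the chain rule,
$$g(j+1)-g(j)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_{j+1}\mid X,y_1,\dots,y_j)\,\|\,\nu\big).$$
Removing $y_1$ from the conditioning can only decrease the right side. By exchangeability, the increments are thus nonnegative and nondecreasing. Those with $j+1\le3n/4$ are at most $4\mathcal E/n$.

*Step 3: two locations.* Let $k=\lfloor n/2\rfloor$, and let $\mathbb P_\eta$ be the mixture law of the data with one change point at $\eta$. Given $X$, it equals $f_{[1,\eta)}\otimes f_{[\eta,n]}$. Let $\mathbb Q$ have the same $X$-marginal and conditional law $f_{[1,k]}\otimes\nu^{\otimes\Delta}\otimes f_{(k+\Delta,n]}$. Then
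$$\mathrm{KL}(\mathbb P_{k+\Delta+1}\|\mathbb Q)=g(k+\Delta)-g(k),\qquad \mathrm{KL}(\mathbb P_{k+1}\|\mathbb Q)=g(n-k)-g(n-k-\Delta).$$
Both are at most $1/50$. By Pinsker's inequality, the two mixtures are within $0.2$ in total variation. Under one of them, $d_H\ge\Delta/2$ has probability at least $0.4$. The parameters lie outside $\mathcal P$ with probability at most $0.1$. ∎

### A.2 Concentration of the Prior

**Lemma 4.** *There is an absolute constant $N_0$ such that the following holds. Let $w_0\in(0,1/2]$ satisfy $D:=p-n+nw_0\ge0$ and $N:=nw_0+D\ge N_0$. Use (3) with two columns and $\gamma=Dw_0/(1-w_0)$. Then the prior is proper, and the eigenvalues $w_1,w_2$ of $(I+B^\top B)^{-1}$ lie in $[w_0/2,3w_0/2]$ with probability at least $0.9$. Moreover, for $0\le\epsilon\le1/16$,*
$$\log\mathbb E\,e^{\epsilon n(|w_1-w_0|+|w_2-w_0|)}\le C\big(1+\epsilon^2n^2w_0^2/N\big).$$

*Proof.* Write $w_j=1/(1+e^{x_j})$ for $j=0,1,2$. The eigenvalues $\rho_j=e^{x_j}$ of $B^\top B$ carry the Jacobian $|\rho_1-\rho_2|(\rho_1\rho_2)^{(p-3)/2}$. Hence $(x_1,x_2)$ has density proportional to
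$$\sinh(|x_1-x_2|/2)\,e^{-\psi(x_1)-\psi(x_2)},\qquad \psi(x)=-\frac p2x+\frac n2\log(1+e^x)+\frac\gamma2e^x+\text{const}.$$
Our choice of $\gamma$ gives $\psi'(x_0)=0$. Normalize so that $\psi(x_0)=0$. With $t=x-x_0$, $w=1/(1+e^x)$, and $\mathrm{kl}$ the Bernoulli divergence,
$$\psi(x)=\frac n2\,\mathrm{kl}(w_0\|w)+\frac D2(e^t-1-t),\qquad\psi''(x)=\frac n2w(1-w)+\frac D2e^t .$$
Thus $\psi\asymp Nt^2$ for $|t|\le1$, and convexity gives $\psi\ge cN\min\{t^2,|t|\}$ everywhere.

The normalizing integral is at least $cN^{-3/2}$. For large $N_0$, the same integral with $\psi/2$ in place of $\psi$ is at most $CN^{-3/2}$. So the prior is proper, and
$$\mathbb E\,e^{(\psi(x_1)+\psi(x_2))/2}\le C.\tag5$$
Since $|w-w_0|>w_0/2$ forces $\psi\ge cN$, Markov's inequality gives the probability bound.

By (5), it remains to show that
$$\epsilon n|w-w_0|\le\psi(x)/2+C\epsilon^2n^2w_0^2/N .$$
If $w\le2w_0$, then $|w-w_0|\le2w_0\min\{|t|,1\}$. So $\psi\ge cN(w-w_0)^2/w_0^2$, and the claim follows from the AM–GM inequality. If $w>2w_0$, then $\psi\ge n(w-w_0)^2/(4w)\ge n(w-w_0)/8$, which suffices. ∎

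### A.3 Completing the Proof

Let $w_0=\max\{2/K,\ (n-p)/n,\ N_0/n\}$ and $n\ge2N_0$. We give a prior with $\mathcal E\lesssim1+n\kappa^4/\Phi$.

Suppose first that $w_0\le1/2$. Use the prior of Lemma 4, with $v=1-w_0$. The eigenvalues of $V$ are $1-w_1$ and $1-w_2$, and those of $\Sigma$ belong to $\{w_1,w_2,1\}$. Together with (4), this verifies the hypotheses of Lemma 3. Since $N\ge nw_0+(p-n)_+$, checking the three possible values of $w_0$ against (2) gives $n^2w_0^2/N\lesssim1+n/\Phi$. Lemma 4 with $\epsilon=C_1\kappa^2$ now bounds $\mathcal E$.

Suppose next that $w_0>1/2$. Then $K<4$ or $p<n/2$, so $\Phi\lesssim p/n$. Take $\Sigma=I$, $v=1$, and $b_1,b_2$ independent and uniform on the unit sphere. Then $\mathbb P(\|b_1-b_2\|<1/4)<0.1$. The bound $\mathbb Ee^{t\,b_1^\top b_2}\le e^{t^2/(2p)}$ gives $\mathcal E\lesssim1+n^2\kappa^4/p$.

Lemma 3 therefore gives a lower bound of order $\min\{n,\Phi/\kappa^4\}$ whenever this exceeds a constant.

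Finally, take $\Sigma=I$, $\beta^{(1)}=0$ and a fixed $\beta^{(2)}$ of norm $\kappa$. By (A1), moving the change point by $\Delta$ costs at most $\Lambda\kappa^2\Delta$ in KL divergence. The two-point argument of Step 3 gives a lower bound of order $\min\{n,\kappa^{-2}\}$. The larger of the two bounds has order $\min\{n,r\}$. ∎

## Appendix B. Proof of Theorem 1(ii)

Since $d_H\le n$, it suffices to prove $d_H=O_P(r)$ along every sequence of instances with $r/n\to0$. Along such a sequence, $n\to\infty$ and $\Phi/n\to0$.

### B.1 The Three Matrices

**Lemma 5.** *Let $z=Ge$ for a deterministic unit vector $e$. Put $\lambda'=2\lambda$ in Case 1 and $\lambda'=0$ otherwise. Then*
$$\|M\|_F+\|(M-\lambda'I)z\|=O_P(\lambda\sqrt{n\Phi}),\qquad\mathbb P(z^\top Mz\ge n\lambda)\to1 .$$

*Proof. Case 1.* Here $Mz=2\lambda z$, $\|M\|_F^2=p(n-p)/n$ and $\Phi\asymp p/(n-p)$. Both claims follow.

*Case 2.* Here $\lambda^2n\Phi\asymp n^2p$. The standard bound $\mathbb E\|XX^\top-(\operatorname{tr}\Sigma)I\|_{\rm op}^4\lesssim(np)^2$ gives $\mathbb E\|M\|_F^2+\mathbb E\|Mz\|^2\lesssim n^2p$. Direct computation gives
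$$\mathbb Ez^\top Mz=(n-1)(n+2)\,e^\top\Sigma e\ge n^2/K .$$
The gradient of $z^\top Mz$ in $G$ is $2Mze^\top+2(zz^\top-\|z\|^2I/n)G\Sigma$. By the Gaussian Poincaré inequality, its variance is $O(n^2p)=o(n^4/K^2)$.

*Case 3.* Let $\omega=1+K(p-n)_+/n$ and $d=n-m$. Then
$$\Phi\asymp K\omega,\qquad m\asymp n\omega/K,\qquad 0\le p-d\lesssim m,\qquad d\ge n/3 .$$
It follows that $\lambda^2n\Phi\asymp m$ and $\omega^2/m\to0$. Put $b=\Sigma^{-1/2}e$, so that $z=Xb$, and let
$$\pi=\sup_{0\ne u\in\operatorname{col}(O)}\frac{(u^\top\Sigma b)^2}{u^\top\Sigma u}.$$
Given $O$, the vector $z$ is the sum of a vector in $\operatorname{col}(XO)$ and an $N(0,(1-\pi)I)$ vector independent of $XO$. Hence $\|(I-H)z\|^2\sim(1-\pi)\chi^2_m$. Since $M=(m/n)I-(I-H)$,
$$\|M\|_F^2\le m,\qquad\|Mz\|=O_P(\sqrt m),\qquad z^\top Mz=m\pi+O_P(\sqrt m).$$

We claim that $\pi\ge c/\omega$ with probability tending to one. Rescale the projection of $b$ onto $\operatorname{col}(O)$ to the form $u=b+f$ with $f\perp b$. Then $\|f\|^2\sim\|b\|^2\chi^2_{p-d}/\chi^2_d$, and given its length, $f$ is isotropic in $b^\perp$. As $\|b\|^2\le K$, we have $\|f\|^2\le C\omega$ with probability tending to one. As $\|\Sigma b\|\le1$, we have $f^\top\Sigma b=O_P(\sqrt{\omega/n})=o_P(1)$. Thus $u^\top\Sigma b\to1$, while $u^\top\Sigma u\le2+2C\omega$. This proves the claim.

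Since $m/\omega\asymp n/K$ and $\sqrt m=o(m/\omega)$, a small absolute constant $c_2$ completes the proof. ∎

### B.2 Size of the Jumps

Choose an orthonormal basis of the span of the vectors $\Sigma^{1/2}\beta^{(\ell)}$, and let $\tilde\beta_\ell\in\mathbb R^{L'}$ be their coordinates. Let $Z\in\mathbb R^{n\times L'}$ be $G$ applied to this basis. The rows $Z_i$ are i.i.d. $N(0,I)$, and $y$ depends on $X$ only through $Z$.

Put $\theta_\ell=\mathbb E[\bar T(\tilde\beta_\ell^\top Z_1)Z_1]$, $\Delta_\ell=\theta_\ell-\theta_{\ell+1}$ and $b=\tilde\beta_\ell-\tilde\beta_{\ell+1}$. By (A2),
$$b^\top\Delta_\ell\ge c_0\int_0^1\mathbb E\big[(b^\top Z_1)^2\,\mathbf 1\{0<(\tilde\beta_{\ell+1}+tb)^\top Z_1<1\}\big]dt\ge c_1\|b\|^2,$$
where $c_1=c_0\,\mathbb E[\min\{1,g^2\}\mathbf 1\{0<g<1/R\}]$ for $g\sim N(0,1)$. Hence $\|\Delta_\ell\|\ge c_1\kappa$.

### B.3 Analysis of the Scan

Let $P$ project onto $\operatorname{col}(Z)$, and let $P'=I-P$. Given $(Z,y)$, the law of $X$ is invariant under orthogonal maps of $\mathbb R^n$ that fix $Z$. We may therefore replace $M$ by $UMU^\top$, where $U$ is a Haar element of that group, drawn independently given $Z$.

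For a symmetric matrix $E$ of rank at most two, with the norm and expectation taken over $U$,
$$\big\|\operatorname{tr}(UMU^\top E)-\mathbb E_U\operatorname{tr}(UMU^\top E)\big\|_{L^4}\lesssim\Big(\frac{\|M\|_F}n+\frac{\|P'MP\|_F}{\sqrt n}\Big)\|E\|_F .\tag6$$
To see this, diagonalize $E$ and use the moment bounds for quadratic and linear forms of a uniform unit vector.

Since $P'MZ=P'(M-\lambda'I)Z$, Lemma 5 shows that the bracket in (6) is $O_P(\lambda\sqrt{\Phi/n})$. It also shows that $A=Z^\top MZ/(n\lambda)$ satisfies
$$\|A\|=O_P(\sqrt{1+\Phi})=O_P(\kappa\sqrt r),\qquad\mathbb P\big(\Delta_\ell^\top A\Delta_\ell\ge\|\Delta_\ell\|^2\text{ for all }\ell\big)\to1.\tag7$$

Write
$$D_k=s_k^\top As_k+N_k,\qquad s_k=\frac nh(Z^\top Z)^{-1}Z^\top v_k .$$
Because $\operatorname{tr}M=0$, we have $\mathbb E_UN_k=-n\operatorname{tr}(PM)\|P'v_k\|^2/(\lambda h^2(n-L'))$. Also $\|v_kv_k^\top-v_jv_j^\top\|_F\lesssim\sqrt{n|k-j|}$. Combining these with (6) and $\Phi+(1+\Phi)/n\lesssim\kappa^4r$ gives
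$$\|N_k\|_{L^4(U)}\le O_P(1)\,\kappa^2\sqrt{r/n},\qquad\|N_k-N_j\|_{L^4(U)}\le O_P(1)\,\frac{\kappa^2\sqrt{r|k-j|}}n,$$
with one $O_P(1)$ factor for all $k,j$.

The vector $Z^\top v_k/h$ has mean
$$\bar s_k=\sum_\ell(1-|k-\eta_\ell|/h)_+\,\Delta_\ell .$$
Its centered increments are sums of $O(|k-j|)$ independent terms and have $L^4$ norm $O(\sqrt{|k-j|}/n)$. Moreover, $n(Z^\top Z)^{-1}=I+O_P(n^{-1/2})$. Put $e_k=s_k-\bar s_k$.

If a process satisfies $\|Y_k-Y_j\|_{L^4}\le\sqrt{|k-j|}$, then dyadic chaining gives $\|\max_{|k-j|\le x}|Y_k-Y_j|\|_{L^4}\lesssim\sqrt x$ for fixed $j$. Summing over dyadic shells gives
$$\Big\|\sup_{|k-j|\ge x}\frac{|Y_k-Y_j|}{|k-j|}\Big\|_{L^4}\lesssim x^{-1/2}.$$
Take any $x$ with $r\ll x\le n$, and apply these bounds to both processes. We obtain
$$\max_k|N_k|=o_P(\kappa^2),\qquad\max_k\|e_k\|=o_P(r^{-1/2}).$$
Uniformly over $x\le|k-\eta_\ell|\le2h$, with $t=\min\{1,|k-\eta_\ell|/h\}$, we also obtain
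$$|N_k-N_{\eta_\ell}|=t\,o_P(\kappa^2),\qquad\|e_k-e_{\eta_\ell}\|=t\,o_P(r^{-1/2}).$$

Together with (7) and $r^{-1/2}\le\kappa\le\|\Delta_\ell\|/c_1$, these give three facts.

- $D_k=o_P(\kappa^2)$, uniformly over $k$ at distance at least $h$ from all change points.
- $D_{\eta_\ell}\ge(1-o_P(1))\|\Delta_\ell\|^2$.
- Uniformly over $x\le|k-\eta_\ell|\le2h$,
$$D_k-D_{\eta_\ell}=-t(2-t)\Delta_\ell^\top A\Delta_\ell+t\,o_P(\|\Delta_\ell\|^2).$$

The following therefore holds with probability tending to one. A returned point $k$ lies within $h$ of some $\eta_\ell$ and has $D_k\ge D_{\eta_\ell}$, so $|k-\eta_\ell|<x$. Conversely, a maximizer of $D$ over $|k-\eta_\ell|\le2h$ exceeds the threshold. It thus lies within $h$ of $\eta_\ell$ and is returned.

Hence $\mathbb P(d_H\ge x)\to0$ whenever $x\gg r$, which means $d_H=O_P(r)$. ∎

## Appendix C. Proof of Theorem 2

Here $H=X(X^\top X+\gamma I)^{-1}X^\top$ and $M=H-(\operatorname{tr}H/n)I$. Limits of random quantities are in probability. Constants may depend on $\delta,K,\alpha$ and on other fixed parameters.

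### C.1 The Ridge Matrix

**Lemma 6.** *Fix $1<k<K^*$, and let $\gamma=\gamma_k$, $v=1-1/k$ and $\Phi_k=\Phi(\delta,k)$.*

*(a) Suppose $k^{-1}I\preceq\Sigma\preceq I$ and the spectral distribution of $\Sigma$ converges. Then $\|M\|_F^2/n\to\vartheta$ for some $\vartheta>0$. For $z=Ge$ with $\|e\|=1$, the ratio $z^\top Mz/n$ is within $o_P(1)$ of a deterministic number that is at least $\sqrt{\vartheta/\Phi_k}$.*

*(b) If $\Sigma-I$ has rank one, then $\operatorname{tr}H/n\to v$ and $\|M\|_F^2/n\to v^2/\Phi_k$.*

*Proof.* Let $x=\lim\gamma/n>0$ and $Q=(XX^\top+\gamma I)^{-1}$, so that $H=I-\gamma Q$. Let $\varpi$ be the limiting spectral law of $\Sigma$. By the Marchenko–Pastur theorem (Silverstein and Bai, 1995), $\operatorname{tr}Q\to\tau$, the unique positive solution of
$$x\tau+\frac1\delta\int\frac{s\tau}{1+s\tau}\,d\varpi(s)=1,\tag8$$
and $n\operatorname{tr}Q^2\to-d\tau/dx$.

Put $\rho=x\tau$ and $d_2=\delta^{-1}\int(s\tau/(1+s\tau))^2d\varpi$. Differentiating (8) gives $-d\tau/dx=\tau^2/(1-d_2)$. Since $s\le1$, we have $d_2\le(1-\rho)\tau/(1+\tau)$. Therefore
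$$\vartheta=\frac{\rho^2d_2}{1-d_2}\le\frac{\rho^2\tau(1-\rho)}{1+\rho\tau}.$$

By rotation, take $\Sigma=\operatorname{diag}(s_j)$, and let $g_j$ be the columns of $G$. Sign symmetry gives $\mathbb Ez^\top Qz=\sum_je_j^2\,\mathbb Eg_j^\top Qg_j$. The Sherman–Morrison formula gives $\mathbb Eg_j^\top Qg_j=\tau/(1+s_j\tau)+o(1)$, uniformly in $j$. The Poincaré inequality gives $\operatorname{Var}(z^\top Qz)=O(1/n)$. Hence
$$\frac{z^\top Mz}n=\rho\sum_je_j^2\frac{s_j\tau}{1+s_j\tau}+o_P(1),$$
and the main term is at least $\lambda_0:=\rho\tau/(k+\tau)$.

When $\varpi$ is the point mass at $1$, the solution of (8) is $\tau_*=1/(kx)$. In general, monotonicity of (8) gives $\tau=t\tau_*$ with $t\ge1$, and then $\rho=t/k$. By Cauchy–Schwarz, $(k+t\tau_*)^2\le(k+\tau_*)(k+t^2\tau_*)$. Therefore
$$\frac\vartheta{\lambda_0^2}\le\frac{(k+t\tau_*)^2}{k+t^2\tau_*}\cdot\frac{k-t}{t\tau_*}\le\frac{(k+\tau_*)(k-1)}{\tau_*}=\frac{k^2}\delta-(k-1)^2 .$$
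This proves (a). In (b), $\varpi$ is the point mass at $1$. The bounds on $\vartheta$ are then equalities, with $\rho=1/k$ and $\lambda_0=v/\Phi_k$. ∎

For $\delta>1$ and $\gamma=0$, part (a) holds for every $\Sigma$, with $1/(\delta-1)$ in place of $\Phi_k$. This is because $Mz=(1-p/n)z$ and $\|M\|_F^2=p(n-p)/n$.

### C.2 Predictions on a Window

Use $Z$, $P$, $P'$ and $\tilde\beta_\ell$ from Appendix B. Now put $A=Z^\top MZ/n$ and $\Delta=\tilde\beta_1-\tilde\beta_2$.

For each $z$, (A3) gives $\int e^{tS_z}dP_z\le e^{\Lambda t^2/2}$ for all $t$, so $S_z$ is centered and sub-Gaussian under $P_z$. It also gives $|S_z-S_0|\le\Lambda|z|$ and $\int S_0\,dP_z=\mathcal Iz+O(z^2)$. So for $i$ in segment $\ell$,
$$\theta_\ell:=\mathbb E[S_0(y_i)Z_i]=\mathcal I\tilde\beta_\ell+O(\kappa^2),\qquad\mathbb ES_0(y_i)^2\to\mathcal I .$$

**Lemma 7.** *Take instances in $\mathcal Q_n$ with $\|M\|_F^2/n\to\vartheta$. Let $W\ni\eta$ be a deterministic interval of length $o(n)$, and define $u$ as in Section 3.3. On a suitable probability space,*
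$$(Hu)_i=\mu^\top Z_i+s\,g_i\qquad(i\in W),$$
*where the $g_i$ are i.i.d. $N(0,1)$ and independent of $(Z,y)$, and*
$$\mu=\alpha(1-\alpha)\mathcal IA\Delta+o_P(\kappa),\qquad s^2\to\alpha(1-\alpha)\mathcal I\vartheta .$$

*Proof.* Let $P_*$ project onto the span of $u$ and the columns of $Z$. Given $(Z,y)$, the law of $Mu$ is invariant under rotations that fix this span. So for a standard Gaussian vector $g$ independent of $(Z,y)$, we may write
$$Mu=sg+P_*(Mu-sg),\qquad s=\frac{\|(I-P_*)Mu\|}{\|(I-P_*)g\|}.$$
Write $P_*(Mu-sg)=Z\mu+\mu_0u$. Since $u=0$ on $W$, this gives the stated form.

We have $Z^\top u/n=\alpha(1-\alpha)\mathcal I\Delta+o_P(\kappa)$ and $\|u\|^2/n\to\alpha(1-\alpha)\mathcal I$. The rotation argument behind (6), with $\|M\|_{\rm op}\le1$ and $\operatorname{tr}M=0$, gives
$$\|PMP'u\|=O_P(1),\qquad(P'u)^\top Mu=O_P(\sqrt n),\qquad\|Mu\|^2=\|M\|_F^2\|u\|^2/n+o_P(n).$$
The first two bounds show that $Z\mu+\mu_0u$ is within $O_P(1)$ of $PMPu$ in norm. This determines $\mu$ up to $O_P(n^{-1/2})=o_P(\kappa)$. The third gives the limit of $s^2$. ∎

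Let $\mathbb B$ be a two-sided Brownian motion, and put
$$\Xi=\frac{\int t\,e^{\mathbb B(t)-|t|/2}\,dt}{\int e^{\mathbb B(t)-|t|/2}\,dt}.$$
Rubin and Song (1995) proved that $\mathbb E\,\Xi^2=16\zeta(3)$.

### C.3 Upper Bound

Take any sequence of instances in $\mathcal Q_n$. By Lemma 6(a), we may pass to a subsequence along which $\|M\|_F^2/n$, $A$ and $\Delta/\kappa$ have deterministic limits. By Theorem 1, the scan has error $O_P(\kappa^{-4})=o_P(w)$. Because the offset is random, the central cell of $W$ is the cell containing $\eta$ with probability tending to one. We may thus condition on the offset and treat $W$ as deterministic.

By Lemma 7, for $i\in W$ in segment $\ell$,
$$\xi_i=d_\ell+s\,g_iS_0(y_i)+\mu^\top\big(S_0(y_i)Z_i-\theta_\ell\big),\qquad d_\ell=\mu^\top\theta_\ell .$$
Put $\sigma^2=s^2\mathcal I$. Since $\mu=O_P(\kappa)$, we have $\hat\sigma^2/\sigma^2\to1$ and $\hat d_\ell-d_\ell=O_P(w^{-1/2})=o_P(\kappa^2)$. Lemma 6(a) and the remark after it give
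$$J':=\frac{(d_1-d_2)^2}{\sigma^2}=(1+o_P(1))\,\frac{\alpha(1-\alpha)\mathcal I^2(\Delta^\top A\Delta)^2}\vartheta\ge(1-o_P(1))J .$$

Consider the log-weight at $k=\eta+t/J'$, minus its value at $\eta$. By Donsker's theorem, it converges locally uniformly in law to $\mathbb B(t)-|t|/2$. By the Hájek–Rényi inequality, it lies below $-|t|/4$ for all $|t|\ge t_0$ in the search range, with probability at least $1-C/t_0-o(1)$. Hence $J'(\hat\eta-\eta)$ converges in law to $\Xi$. The truncated risk is therefore at most $16\zeta(3)+o(1)$. ∎

### C.4 Lower Bound

Fix $1<k<\min\{K,K^*\}$ and a small $\epsilon>0$. Use (3) with one column $b$ and $\gamma=\gamma_k$. The variable $\log\|b\|^2$ has density proportional to $e^{-\psi}$, with $\psi$ as in Lemma 4. This function is convex, and its curvature has order $n$ near its minimizer $\log(k-1)$. So $\|b\|^2\to k-1$ and $\|b\|_\Sigma^2\to v=1-1/k$.

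Put $\bar c=(1+\epsilon)\kappa/\sqrt v$, $\beta^{(1)}=(1-\alpha)\bar c\,b$ and $\beta^{(2)}=-\alpha\bar c\,b$. Let
$$J'=\alpha(1-\alpha)\mathcal I^2\bar c^{\,4}v^2/\Phi_k .$$
Fix $t_0$, consider locations with $|\eta-\alpha n|\le t_0/J'$, and let $W=\{i:|i-\alpha n|\le2t_0/J'\}$. The instance lies in $\mathcal Q_n$ with probability tending to one.

Let $\mathbb P_\eta$ be the mixture law of the data. By (4), $z=Xb$ has law $N(0,H)$ given $X$. Given $(X,z)$, the responses are independent with $y_i\sim P_{c_iz_i}$, where $c_i=(1-\alpha)\bar c$ for $i<\eta$ and $c_i=-\alpha\bar c$ otherwise. The law of $(X,y_{W^c})$ does not depend on $\eta$. For $i\in W$, let $m_i$ be $\bar c\,(Hu)_i$ clipped to $[-1,1]$. This is a function of $(X,y_{W^c})$.

*Step 1: two posterior moments.* Let $\mathcal F_i$ be generated by $X$, $y_{W^c}$ and the $y_j$ with $j<i$. We claim that, uniformly over $i\in W$,
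$$\|m_i\|_{L^2}=O(\kappa),\qquad\|\mathbb E[z_i\mid\mathcal F_i]-m_i\|_{L^2}=o(\kappa),\qquad\|\mathbb E[z_i^2\mid\mathcal F_i]-v\|_{L^2}=o(1).\tag9$$

Put $\phi_j=c_jS_{c_jz_j}(y_j)$ and $\phi^0_j=c_jS_0(y_j)$, so that $|\phi_j-\phi_j^0|\lesssim\kappa^2|z_j|$. Indices in the same segment are exchangeable. Each segment occupies a fixed fraction of both $[n]$ and $W$. Since $\|H\|_{\rm op}\le1$, it follows that
$$\Big\|\sum_{j\in E}H_{ij}(\phi_j-\phi^0_j)\Big\|_{L^2}=O(\kappa^2)\tag{10}$$
for $E=[n]$ and $E=W$, and hence also for $E=W^c$.

Gaussian integration by parts gives $\mathbb E[z\mid X,y]=H\,\mathbb E[\phi\mid X,y]$. Applying (10) with $E=[n]$ and then with $E=W$ yields
$$\mathbb E[z_i\mid X,y]=\bar c\,(Hu)_i+H_{ii}\phi_i+\sum_{j\in W\setminus\{i\}}H_{ij}\phi_j+O_{L^2}(\kappa^2).$$
Given $(X,z)$, the $\phi_j$ are independent, centered, and sub-Gaussian at scale $\kappa$. Thus $\mathbb E[H_{ii}\phi_i\mid\mathcal F_i]=0$. Since $\mathbb EH_{ij}^2\le1/(n-1)$ for $j\ne i$, the sum has $L^2$ norm $O(\kappa\sqrt{|W|/n})=o(\kappa)$.

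By (10), $\bar c\,(Hu)_i$ is within $O_{L^2}(\kappa^2)$ of $\sum_{j\notin W}H_{ij}\phi_j$, which has $L^4$ norm $O(\kappa)$. Clipping therefore changes it by $O_{L^2}(\kappa^2)$. This proves the first two parts of (9).

For the third part, (A1) gives the mutual information bound $I(z;y\mid X)\lesssim n\kappa^2$. Talagrand's (1996) inequality $W_2^2\le2\,\mathrm{KL}$ holds relative to $N(0,H)$, because $H\preceq I$. By exchangeability,
$$\mathbb E\,W_2^2\big(\mathrm{Law}(z_i\mid X,y),\,N(0,H_{ii})\big)\lesssim\kappa^2 .$$
Rotation invariance and Lemma 6(b) give $H_{ii}\to v$. All moments of $z_i$ are bounded, so $\mathbb E[z_i^2\mid X,y]\to v$ in $L^2$. Conditioning on $\mathcal F_i$ completes the proof of (9).

*Step 2: an approximation with independent responses.* Let $\nu$ be the mixture of $P_{c_iz}$ over $z\sim N(0,v)$. It is the same on both segments, because $\alpha=1/2$ or $P_z+P_{-z}=2P_0$. Define $\tilde{\mathbb P}_\eta$ by keeping the law of $(X,y_{W^c})$ and drawing the $y_i$, $i\in W$, independently from
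$$\tilde f_i(y)\propto\nu(y)\,e^{c_im_iS_0(y)} .$$

Let $f_i$ be the density of $y_i$ given $\mathcal F_i$ under $\mathbb P_\eta$. By (A3) and Taylor's theorem, in $L^8(P_0)$,
$$p_t/p_0=1+tS_0+\tfrac12t^2S^{(2)}+O(|t|^3e^{Ct^2}),\qquad S^{(2)}=\partial_z^2p_z|_{z=0}/p_0 .$$
Average this expansion to obtain $f_i$ and $\nu$. Also, $(\tilde f_i-\nu)/p_0=c_im_iS_0+O(\kappa^2|m_i|)$ in $L^4(P_0)$. Hence
$$\Big\|\frac{f_i-\tilde f_i}{p_0}\Big\|_{L^4(P_0)}\lesssim\kappa\big|\mathbb E[z_i\mid\mathcal F_i]-m_i\big|+\kappa^2\big|\mathbb E[z_i^2\mid\mathcal F_i]-v\big|+\kappa^2|m_i|+O_{L^2}(\kappa^3).$$
By (9), the right side is $o(\kappa^2)$ in $L^2$.

Jensen's inequality gives $\nu/p_0\ge e^{-C\kappa^2}$, so $p_0/\tilde f_i$ is bounded in $L^2(P_0)$. By Cauchy–Schwarz, $\mathbb E\chi^2(f_i\|\tilde f_i)=o(\kappa^4)$. Since $|W|=O(\kappa^{-4})$, the chain rule gives $\mathrm{KL}(\mathbb P_\eta\|\tilde{\mathbb P}_\eta)\to0$.

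*Step 3: the limit experiment.* Apply Lemmas 6(b) and 7 conditionally on $b$. On any subinterval of $W$ of length $t/J'$,
$$\mathcal I\,\bar c^{\,2}\sum_im_i^2\to t .$$
The tilts $c_im_i$ tend to zero uniformly, and $\operatorname{Var}_\nu(S_0)\to\mathcal I$. By the Lindeberg theorem, under $\tilde{\mathbb P}_\eta$ the process $\log(d\tilde{\mathbb P}_{\eta+\lfloor t/J'\rfloor}/d\tilde{\mathbb P}_\eta)$ converges to $\mathbb B(t)-|t|/2$ in finite-dimensional distributions.

Put the uniform prior on the rescaled locations $t\in[-t_0,t_0]\cap t_0^{-1}\mathbb Z$. For $\Gamma\ge4t_0^2$, the truncation has no effect once the estimator is clipped to $[-t_0,t_0]$. With finitely many parameters and a bounded loss, convergence of the likelihood ratios implies convergence of the Bayes risk (Le Cam and Yang, 2000).

In the limit experiment, the Bayes rule is the posterior mean. As $t_0\to\infty$, its error converges in law to $\Xi$ along any sequence of true values with $|t|\le t_0-\sqrt{t_0}$. By Fatou's lemma, the Bayes risk has lower limit at least $16\zeta(3)$.

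Finally, let $\epsilon\downarrow0$ and $k\uparrow\min\{K,K^*\}$, so that $J'/J\to1$. ∎
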